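\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\SLN}{\mathsf{SLN}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\hra}{\hookrightarrow}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Goto}[1]{\mathbf{goto}\ #1}
\newcommand{\Jump}[2]{\mathbf{if}\ #1\ \mathbf{goto}\ #2}
\newcommand{\For}[2]{\mathbf{for}\ #1<#2\ \mathbf{do}\ }
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title[A Short Encoding of $\Pi^0_1$ Arithmetic in Separation Logic]
{A Short Encoding of $\Pi^0_1$ Arithmetic in a Minimal Fragment of
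Separation Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the representation theorem of Ito and
Tatsuta: the $\Pi^0_1$ formulas of Peano arithmetic can be effectively
translated into separation logic with only the intuitionistic points-to
predicate, $0$ and successor, so that validity and non-validity under the
standard interpretations are preserved. The proof replaces their
translation by a different one. The heap holds the run of a program that
searches for a counterexample, and the translated formula says that the
heap does not hold the whole run. The argument consists of two elementary
lemmas and uses no outside theorem. It allows free variables, and it
produces existential formulas of polynomial size. The paper also gives a
short proof of their result that validity in this fragment is
$\Pi^0_1$-complete.
\end{abstract}

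\maketitle

\section{Introduction}\label{sec:introduction}

Separation logic is an assertion language for programs that use a heap.
Such programs also compute with numbers, so one wants to know how much
arithmetic the language can express once numbers are added to it.

Ito and Tatsuta \cite{IT24,IT26} studied the fragment $\SLN$, whose only
non-logical symbols are the intuitionistic points-to predicate $\hra$, the
constant $0$ and the successor $s$. Their representation theorem
\cite[Theorem~5.4]{IT26} provides an effective translation of the
$\Pi^0_1$ formulas of Peano arithmetic ($\PA$) into $\SLN$ under which a
formula is valid in the standard model exactly when its image is valid in
the standard interpretation. Their proof keeps tables for $+$, $\times$
and $\le$ in the heap. A finite heap has only part of each table. They
therefore put formulas into a normal form, axiomatize correct partial
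tables, estimate how large a table a formula needs, and transfer truth
from one large table to all heaps. This takes seven lemmas and a
normalization procedure.

In this paper, we prove the representation theorem without any of these
steps. To each $\Pi^0_1$ formula $A$ we assign a formula $A^*$ of $\SLN$,
with the same free variables, such that for every variable assignment
$\sigma$,
\[
 \sigma\models A \quad\text{if and only if}\quad
 \sigma,h\models A^* \text{ for all heaps } h.
\]

The idea is to keep a computation in the heap. The formula $\forall x B$
is true exactly when the program that tests $B$ for $x=0,1,2,\ldots$ never
finds a counterexample. This program can be written with $0$, $s$ and
equality tests alone (Lemma~\ref{lem:blocks}), so $\SLN$ can describe each
of its steps. We require the heap to begin with the initial configuration
and to follow every non-final configuration by the next one. Since heaps
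are finite, this requirement can be met exactly when the program halts
(Lemma~\ref{lem:run}). Its negation is $A^*$. A heap that is too small
simply fails the requirement, so we never have to interpret an
arithmetical formula over incomplete data.

Our translation is not the one in \cite{IT26}, and we make no claim about
the particular formulas constructed there. Their translation follows the
quantifier structure of a normal form of $A$ and uses one table condition
for all $A$. Ours has neither feature. On the other hand, $A^*$ is
existential after prenexing and has polynomial size, whereas their normal
form may be exponentially large.

The ingredients of our proof are classical. Describing a computation by a
first-order formula goes back to Turing \cite{Tur36}. Our programs are
register machines in the sense of Shepherdson and Sturgis \cite{SS63},
with essentially the instructions used by Cutland \cite{Cut80}. Arithmetic
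is done by counted loops as in Meyer and Ritchie \cite{MR67}, and Boolean
conditions become jumps as in any compiler. Our contribution is the
observation that these tools give the whole representation theorem
directly.

Several related results are known for separation logic. Without
arithmetic, the first-order logic is undecidable for cells with two fields
\cite{CYO01}, and decidable for cells with one field if the separating
implication is absent \cite{BDL12}. With integer addresses and linear
arithmetic, satisfiability is undecidable for the prefix
$\exists^*\forall^*$, as shown by Reynolds, Iosif and Serban \cite{RIS17}.

The work closest to ours in method is that of Horbach, Voigt and
Weidenbach \cite{HVW17}. They store the configurations of a two-counter
machine one after another in a unary predicate, constrain them by
universal formulas of Presburger arithmetic, and deduce undecidability
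results for separation logic, arrays and uninterpreted functions.
Lemma~\ref{lem:run} is an encoding of the same kind. Their basic encoding
writes counters in unary and uses addition and order on addresses. In
$\SLN$ a cell holds a whole number, so configurations have a fixed width
and the successor is enough.

Ito and Tatsuta also give a short proof that $\SLN$ is undecidable
\cite[Section~6]{IT26}. It depends on Trakhtenbrot's theorem and, as they
point out, does not give their representation of arithmetic.

Sections~\ref{sec:PA} and~\ref{sec:SLN} recall the two logics.
Section~\ref{sec:programs} translates programs into $\SLN$.
Section~\ref{sec:main} turns $\Pi^0_1$ formulas into programs and proves
the representation theorem. Section~\ref{sec:complete} proves
$\Pi^0_1$-completeness, and Section~\ref{sec:conclusion} has concluding
remarks.

\section{Peano arithmetic}\label{sec:PA}

This section and the next fix notation. The definitions agree with those
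of \cite{IT26}.

The \emph{terms} and \emph{formulas of $\PA$} are
\begin{align*}
 t &::= x \mid 0 \mid s(t) \mid t+t \mid t\times t,\\
 A &::= t=t \mid t\le t \mid \neg A \mid A\wedge A \mid A\vee A
        \mid \exists x A \mid \forall x A.
\end{align*}
The symbols $\to$ and $\ne$ are the usual abbreviations, $\overline n$ is
the numeral $s^n(0)$, and $[x:=t]$ denotes capture-free substitution.

A \emph{variable assignment} $\sigma$ maps variables to
$\bN=\{0,1,2,\ldots\}$. The value of $t$ in the standard model is written
$\sigma(t)$, and truth there is written $\sigma\models A$. We call $A$
\emph{valid} if $\sigma\models A$ for all $\sigma$.

For $y$ not occurring in $t$, the \emph{bounded quantifications}
$\exists y\le t.\,C$ and $\forall y\le t.\,C$ stand for
$\exists y(y\le t\wedge C)$ and $\forall y(y\le t\to C)$. A \emph{bounded
formula} is built from atoms by $\neg$, $\wedge$, $\vee$ and bounded
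quantification. For bounded $B$, we call $\forall xB$ a \emph{$\Pi^0_1$
formula} and $\exists xB$ a \emph{$\Sigma^0_1$ formula}. Both may have
free variables.

\section{Separation logic with numbers $\SLN$}\label{sec:SLN}

The \emph{terms} and \emph{formulas of $\SLN$} are
\begin{align*}
 t &::= x \mid 0 \mid s(t),\\
 F &::= t=t \mid t\hra t \mid \neg F \mid F\wedge F \mid F\vee F
        \mid \exists x F \mid \forall x F.
\end{align*}
A \emph{heap} is a partial function $h$ from $\bN$ to $\bN$ with finite
domain $\Dom(h)$. In the \emph{standard interpretation}, quantifiers range
over $\bN$, the symbols $0$, $s$, $=$ and the connectives have their usual
meanings, and
\[
 \sigma,h\models t\hra u \quad\text{iff}\quad
 \sigma(t)\in\Dom(h) \text{ and } h(\sigma(t))=\sigma(u).
\]
We call $F$ \emph{valid} if $\sigma,h\models F$ for all $\sigma$ and $h$.
It is \emph{existential} if it consists of existential quantifiers
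followed by a quantifier-free formula.

To describe consecutive cells, we put
\[
 (t\hra u_0,\ldots,u_k)\;\equiv\;
 t\hra u_0\wedge s(t)\hra u_1\wedge\cdots\wedge s^k(t)\hra u_k .
\]
Correspondingly, $h$ \emph{stores} a tuple $(n_0,\ldots,n_k)$ \emph{at}
the address $b$ if $h(b+l)=n_l$ for $l=0,\ldots,k$.

\section{Translation of programs into $\SLN$}\label{sec:programs}

In this section, we define programs and express their termination as the
existence of a heap that satisfies a formula of $\SLN$.

\begin{defi}[Program]
A \emph{program} $P$ is a list $I_0,\ldots,I_{m-1}$ of instructions of the
forms
\[
 z:=t \qquad\text{and}\qquad \Jump{t=u}{j},
\]
where $z$ is a variable, $t$ and $u$ are terms of $\SLN$, and $j\le m$.

Let $\vec z=z_1,\ldots,z_k$ be the variables occurring in $P$. A
\emph{configuration} is a tuple $(i,n_1,\ldots,n_k)$ consisting of a line
number $i\le m$ and values for $\vec z$. It is \emph{final} if $i=m$.
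Otherwise its \emph{next configuration} is obtained by executing $I_i$. An
assignment gives $z$ the current value of $t$ and moves to line $i+1$. A
jump moves to line $j$ if $t$ and $u$ have the same value, and to line
$i+1$ if not. Nothing else changes.

The \emph{run of $P$ from $\sigma$} starts with $(0,\sigma(\vec z))$ and
passes to the next configuration as long as there is one. We say that $P$
\emph{halts from $\sigma$} if this run is finite.
\end{defi}

We give each configuration $k+2$ addresses: $k+1$ for its components and
one for a gap.

\begin{defi}[Run formula]
Let $P$ be as above, and let $a$ be a variable not among $\vec z$. We put
\begin{align*}
 \Next(j,\vec t\,) &\equiv (s^{k+2}(a)\hra \overline j,\vec t\,),\\
 \Step_i &\equiv
 \begin{cases}
  \Next(i+1,\vec z\,[z:=t]) & \text{if $I_i$ is } z:=t,\\[3pt]
  \begin{aligned}
   &(t=u\wedge\Next(j,\vec z))\\
   &\quad\vee(t\ne u\wedge\Next(i+1,\vec z))
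  \end{aligned}
   & \text{if $I_i$ is } \Jump{t=u}{j},
 \end{cases}\\
 \Run_P &\equiv (0\hra 0,\vec z)\;\wedge\;
   \forall a\,\forall\vec z\,\bigwedge_{i<m}
   \bigl((a\hra\overline i,\vec z)\to\Step_i\bigr).
\end{align*}
\end{defi}

The following lemma contains all the reasoning about heaps that the
representation theorem needs.

\begin{lem}\label{lem:run}
A program $P$ halts from $\sigma$ if and only if $\sigma,h\models\Run_P$
for some heap $h$.
\end{lem}

\begin{proof}
Let $c_0,c_1,\ldots$ be the run from $\sigma$, and let $d=k+2$. The two
conjuncts of $\Run_P$ say the following about $h$.
\begin{enumerate}
\item It stores $c_0$ at $0$.
\item Whenever it stores a non-final configuration at an address $b$, it
stores the next configuration at $b+d$.
\end{enumerate}

If-direction: Suppose that $h$ satisfies (1) and (2). By induction on $r$,
it stores each $c_r$ of the run at $rd$. Since $\Dom(h)$ is finite, the
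run is finite.

Only-if-direction: Suppose that the run is $c_0,\ldots,c_N$. Let $h$ store
$c_r$ at $rd$ for $r\le N$ and be undefined elsewhere. Then (1) holds. No
address congruent to $d-1$ modulo $d$ is in $\Dom(h)$, so $d-1$
consecutive addresses in $\Dom(h)$ must begin at some $rd$ with $r\le N$.
Thus a non-final configuration stored in $h$ is some $c_r$ with $r<N$,
stored at $rd$. Since $c_{r+1}$ is stored at $rd+d$, (2) holds.
\end{proof}

\begin{exa}
Consider the program
\[
 \Jump{x=y}{3};\quad x:=s(x);\quad \Jump{0=0}{0}.
\]
For $\sigma(x)=0$ and $\sigma(y)=1$, the heap in the proof is
\[
 0\;0\;1\;\square\;1\;0\;1\;\square\;2\;1\;1\;\square\;
 0\;1\;1\;\square\;3\;1\;1,
\]
where $\square$ marks an unallocated address. For $\sigma(x)>\sigma(y)$,
the run is infinite and no heap satisfies $\Run_P$.
\end{exa}

\section{Translation from $\PA$ into $\SLN$}\label{sec:main}

In this section, we write a program that searches for a counterexample to
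a $\Pi^0_1$ formula. The main theorem then follows from
Lemma~\ref{lem:run}.

We write programs in \emph{blocks} of instructions, using labels for line
numbers. A label at the end of a block names the line just after it. We
write $\Goto L$ for $\Jump{0=0}{L}$. For distinct variables $p,v$ and a
block $Q$, the loop $\For pv Q$ stands for
\[
 p:=0;\quad T\colon \Jump{p=v}{E};\quad Q;\quad p:=s(p);\quad
 \Goto T;\quad E\colon
\]
with fresh labels $T$ and $E$. If $Q$ always terminates and changes
neither $p$ nor $v$, the loop executes $Q$ for $p=0,\ldots,v-1$ in turn,
stopping early only if $Q$ jumps out of it.

By De Morgan's laws, we may assume that bounded formulas are built from
atoms using only $\neg$, $\vee$ and $\exists y\le t$.

\begin{defi}[Evaluation blocks]\label{def:blocks}
For a term $t$ of $\PA$, we define the block $\code{z:=t}$ by recursion.
If $t$ is $0$ or a variable, it is the instruction $z:=t$. The other cases
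are
\begin{align*}
 \code{z:=s(t)} &\equiv \code{z:=t};\ z:=s(z),\\
 \code{z:=t+u} &\equiv \code{v:=u};\ \code{z:=t};\ \For pv z:=s(z),\\
 \code{z:=t\times u} &\equiv \code{v:=t};\ \code{w:=u};\ z:=0;\\
   &\qquad \For pv \For qw z:=s(z).
\end{align*}
For a bounded formula $B$ and a label $L$, we define the block
$\code{\Jump BL}$ by
\begin{align*}
 \code{\Jump{t=u}{L}} &\equiv \code{v:=t};\ \code{w:=u};\ \Jump{v=w}{L},\\
 \code{\Jump{t\le u}{L}} &\equiv \code{v:=t};\ \code{w:=s(u)};\
     \For pw \Jump{p=v}{L},\\
 \code{\Jump{\neg C}{L}} &\equiv \code{\Jump CE};\ \Goto L;\ E\colon,\\
 \code{\Jump{C\vee D}{L}} &\equiv \code{\Jump CL};\ \code{\Jump DL},\\
 \code{\Jump{\exists y\le t.\,C}{L}} &\equiv \code{v:=s(t)};\
     \For pv \code{\Jump{C[y:=p]}{L}}.
\end{align*}
At each use of a clause, the label $E$ and the variables $v,w,p,q$ are
chosen distinct and fresh for the whole program. The variables so chosen
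in expanding a block are its \emph{auxiliary variables}.
\end{defi}

These blocks behave as their names suggest.

\begin{lem}\label{lem:blocks}
Start either of the following blocks with arbitrary values $\sigma$. It is
left after finitely many steps, in the following way.
\begin{enumerate}
\item $\code{z:=t}$ is left at its end, with $z$ holding $\sigma(t)$. Only
$z$ and the auxiliary variables may change.
\item $\code{\Jump BL}$ is left by a jump to $L$ if $\sigma\models B$, and
at its end otherwise. Only the auxiliary variables may change.
\end{enumerate}
\end{lem}

\begin{proof}
The variables allowed to change are the only ones that the blocks assign
to. By freshness, no loop body changes the counter or the bound of its
loop, and each $v$ or $w$ keeps its value once it has been computed.

(1) We use induction on $t$. The base case is immediate. In each clause,
the blocks for the subterms start before any variable of those subterms
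has changed, so they compute the values under $\sigma$. The clause for $s$
then adds $1$ to $\sigma(t)$ once. The clause for $+$ does so $\sigma(u)$
times. The clause for $\times$ starts from $0$ and adds $1$ exactly
$\sigma(t)\sigma(u)$ times.

(2) We use (1) and induction on the number of connectives and bounded
quantifiers in $B$. Each loop makes finitely many passes through a
terminating body, so the block terminates. The five clauses jump to $L$
exactly when, respectively:
$\sigma(t)=\sigma(u)$;
some $n\le\sigma(u)$ equals $\sigma(t)$;
$\sigma\not\models C$;
$\sigma\models C$ or $\sigma\models D$;
$\sigma\models C[y:=\overline n]$ for some $n\le\sigma(t)$.
In each case this is the condition $\sigma\models B$, and when it fails
the block is left at its end.
\end{proof}

\begin{defi}[Translation $(\cdot)^*$]
For a $\Pi^0_1$ formula $A\equiv\forall xB$, let $P_A$ be the program
\[
 x:=0;\quad T\colon \code{\Jump{\neg B}{E}};\quad x:=s(x);\quad
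 \Goto T;\quad E\colon
\]
We obtain $A^*$ from $\neg\Run_{P_A}$ by substituting $0$ for each free
variable that is not free in $A$.
\end{defi}

The two lemmas together give the representation theorem.

\begin{thm}\label{thm:main}
For every $\Pi^0_1$ formula $A$ of $\PA$ and every variable assignment
$\sigma$,
\[
 \sigma\models A \quad\text{if and only if}\quad
 \sigma,h\models A^* \text{ for all heaps } h.
\]
In particular, $A$ is valid in the standard model of $\PA$ exactly when
$A^*$ is valid in the standard interpretation of $\SLN$.
\end{thm}

\begin{proof}
Let $A\equiv\forall xB$. Neither side depends on the variables that are
not free in $A$, so we may assume that $\sigma$ maps them to $0$. By
Lemma~\ref{lem:blocks}, the run of $P_A$ from $\sigma$ tests $B$ for
$x=0,1,2,\ldots$, keeps the free variables of $A$ unchanged, and halts
exactly when it reaches an $x$ for which $B$ is false. Hence
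$\sigma\models A$ if and only if $P_A$ does not halt from $\sigma$. By
Lemma~\ref{lem:run}, this holds if and only if
$\sigma,h\models\neg\Run_{P_A}$ for all $h$. By our assumption on
$\sigma$, this is the right-hand side.
\end{proof}

The formula $A^*$ has the form $\neg(F\wedge\forall a\forall\vec z\,G)$
with $F$ and $G$ quantifier-free. It therefore becomes existential when we
rename the bound variables and move the quantifiers to the front. Each
symbol of $A$ contributes a bounded number of instructions and variables
to $P_A$. So $A^*$ has $O(|A|^2)$ atoms of $O(|A|)$ symbols each, and it
can be computed in polynomial time.

For the consequences of the theorem, we use a standard fact
\cite[Chapter~3]{Kay91}: a set of natural numbers is recursively
enumerable if and only if a $\Sigma^0_1$ formula defines it in the
standard model. The complements of these sets, called \emph{$\Pi^0_1$
sets}, are thus the sets defined by $\Pi^0_1$ formulas.

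\begin{cor}\label{cor:hard}
Validity in $\SLN$ is $\Pi^0_1$-hard under many-one reductions, and hence
undecidable, even for closed existential formulas.
\end{cor}

\begin{proof}
Let a $\Pi^0_1$ formula $A$ with the free variable $y$ define a set $S$.
By Theorem~\ref{thm:main}, $n\in S$ if and only if the closed formula
$(A[y:=\overline n])^*$ is valid. This formula can be made existential as
above.
\end{proof}

\section{$\Pi^0_1$-completeness of validity in $\SLN$}\label{sec:complete}

In this section, we prove the matching upper bound. As in
\cite[Section~7]{IT26}, we reduce model checking to Presburger's theorem
\cite{Pre29}, which states that the first-order theory of $(\bN,0,s,+)$ is
decidable. The reduction can be done by a single replacement of atoms.

\begin{prop}\label{prop:check}
Given a formula $F$ of $\SLN$, a heap $h$, and the values of $\sigma$ on
the free variables of $F$, one can decide whether $\sigma,h\models F$.
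\end{prop}

\begin{proof}
Replace each free variable by the numeral of its value, and each atom
$t\hra u$ by
\[
 \bigvee_{b\in\Dom(h)}\bigl(t=\overline b\wedge u=\overline{h(b)}\bigr),
\]
reading an empty disjunction as $0\ne0$. The result is a sentence about
$0$ and $s$ that is true in $\bN$ exactly when $\sigma,h\models F$. Its
truth is decidable by Presburger's theorem.
\end{proof}

\begin{thm}\label{thm:complete}
Validity in the standard interpretation of $\SLN$ is $\Pi^0_1$-complete,
both for arbitrary formulas and for closed existential formulas.
\end{thm}

\begin{proof}
A formula is not valid exactly when some heap and some values of its free
variables falsify it. These finite objects can be enumerated, and each can
be tested by Proposition~\ref{prop:check}. Hence the non-valid formulas
are recursively enumerable. Hardness is Corollary~\ref{cor:hard}.
\end{proof}

Ito and Tatsuta show that the natural extension of their translation fails
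for a $\Sigma^0_1$ formula \cite[Proposition~5.6]{IT26}. The upper bound
shows that a change of translation cannot repair this.

\begin{cor}
No computable translation of the closed $\Sigma^0_1$ formulas into $\SLN$
preserves both validity and non-validity.
\end{cor}

\begin{proof}
Such a translation would reduce the halting problem to validity in $\SLN$.
By Theorem~\ref{thm:complete}, the complement of the halting problem would
then be recursively enumerable, which is false.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the representation of $\Pi^0_1$ formulas in $\SLN$ from
two facts. A program using only $0$, $s$ and equality can search for a
counterexample to such a formula, and a heap can hold the run of a program
exactly when that run is finite. The resulting translation keeps the free
variables, has polynomial size, and needs only existential quantifiers.

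The number of quantifiers in $A^*$ grows with $A$, and we have not tried
to reduce it. It would be natural to ask next how few quantified variables
suffice for the representation theorem.

\end{document}
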